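# How Many Scenarios Does End-to-End Learning Need When Prediction Targets Are Shared?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cameron, Hartford, Lundy and Leyton-Brown showed that when each objective coefficient is the product of its own two prediction targets, a single forecast learned end-to-end attains the stochastic optimum. We ask what happens when coefficients share targets, as when several customers use the same roads. One forecast can then be arbitrarily bad, so we let the learner output several nonnegative scenarios. With $d$ coefficients, $\Theta(\sqrt{d\log d})$ scenarios suffice for exact optimality, and in the worst case that many are needed for any finite approximation ratio. On every sharing pattern, if $k$ scenarios guarantee a finite ratio then $k^2$ guarantee optimality. We characterize the patterns on which one forecast suffices, and show that the number of scenarios first becomes unbounded at a density of three coefficients per target. On random patterns of large average degree $D$, the worst-case ratio drops from $\infty$ to $1$ at $(3/\pi^2+o(1))D\ln D$ scenarios.

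## 1 Introduction

Many costs are a quantity times a unit price, and often both factors must be predicted. If the factors are correlated, multiplying their predicted means gives the wrong coefficient. Cameron et al. (2022) proved that this two-stage approach can lose an unbounded factor. They also proved that end-to-end learning repairs the damage, since it can distort the two forecasts until their product is right.

That repair relies on each coefficient having its own targets. Consider two demands $q_1,q_2$, two travel times $T_1,T_2$, and three plans with costs
$$2q_1T_1,\qquad 2q_2T_2,\qquad q_1T_2+q_2T_1. \tag{1}$$
Let $(q_1,T_1,q_2,T_2)$ be $(\kappa,\kappa,1,1)$ or $(1,1,\kappa,\kappa)$ with equal probability. The third plan has expected cost $2\kappa$, and the others have expected cost $\kappa^2+1$. Yet under every nonnegative forecast, the AM–GM inequality makes the third plan look at least as expensive as one of the others. Training cannot change this.

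A natural remedy is to predict several scenarios and let the solver minimize their average cost. We ask how many are needed, as a function of the graph that records which targets are multiplied. There are four main results.

1. Approximation and exactness have polynomially related costs: a finite ratio with $k$ scenarios implies optimality with $k^2$. One forecast is either always optimal or unboundedly bad, and we determine which (Theorem 3.3).
2. For either goal, the worst case is $\Theta(\sqrt{d\log d})$ scenarios with $d$ coefficients. It is $\Theta(\Delta\log\Delta)$ if each target enters at most $\Delta$ coefficients (Theorem 3.6).
3. At density $3-\varepsilon$ the worst case is $\Theta(\log\log(1/\varepsilon))$, regardless of problem size. At density $3$ it is unbounded (Theorem 3.7).
4. On random patterns the two goals have asymptotically the same cost, and we find the constant (Theorem 4.1).

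Section 2 reviews earlier work. Sections 3 and 4 state the results, Section 5 interprets them, and Section 6 concludes. Proofs are in the appendix.

## 2 Related Work

Homem-de-Mello et al. (2024) show that one learned scenario suffices for a class of linear recourse problems. Schutte et al. (2025) characterize the failure of a single scenario through a dominance condition. They propose learning several scenarios and find experimentally that a few can help. We adopt their multi-scenario proxy. We know of no earlier tight bound on its size for product coefficients.

Matching all expected coefficients with $k$ scenarios is a nonnegative matrix completion problem. Rank-one completion is governed by cycle conditions (Hadwin, Harrison and Ward 2006). Kubjas and Metsälampi (2026) study nonnegative completion, mainly up to rank three, while Bernstein, Blekherman and Sinn (2020) treat completion without sign constraints.

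The closest general result is due to Montúfar (2013). He bounds the number of components in a mixture from an exponential family from above by covers with simplex faces, and from below by packings with faces. Lemma 3.2 is his upper bound. Theorem 3.3 shows that, in our setting, this bound is always tight up to squaring, even if only a bounded approximation is wanted. The proof passes to maxima of linear functions, as in the tropical secant varieties of Develin (2006).

Our combinatorial tools come from order dimension.

- Random covering goes back to Füredi and Kahn (1986), and we use a theorem of Spencer (1971).
- Counting short initial segments of orders is the method of Erdős, Kierstead and Trotter (1991).
- The Euler product $\prod_i(1-q^i)$, which is the source of our constant, appears in Biró et al. (2020) for dense random posets.
- Splitting vertices by degree to obtain $\sqrt{d\log d}$ follows Esperet's (2016) argument for boxicity.

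Those problems separate the edges of a graph from all its non-edges. Here non-edges impose no constraint, while edges must receive prescribed values.

## 3 Characterizing the Gap Between End-to-End and the Stochastic Optimum

A *sharing pattern* is a simple graph $G=(V,E)$ with $n$ vertices (targets) and $d\ge1$ edges (coefficients). An *instance* consists of a finite decision set, a distribution of $y\in\mathbb R_{>0}^V$ with finite second moments, and an objective
$$f(y,z)=\sum_{uv\in E}y_uy_v\,f_{uv}(z)+C,\qquad f_{uv}(z)\ge0,\quad C\ge0.$$
We assume that $\mathcal L(z)=\mathbb E f(y,z)$ is positive for every $z$. It depends on the distribution only through the *moment vector* $w_{uv}=\mathbb E[y_uy_v]$. The product setting of Cameron et al. is the case where $G$ is a matching. Like them, we ignore estimation error, so we fix the observed features and omit them from the notation.

A *$k$-scenario forecast* is a tuple $\hat y^1,\dots,\hat y^k\in\mathbb R_{\ge0}^V$. The solver minimizes $\frac1k\sum_s f(\hat y^s,z)$, with ties broken against the learner. It therefore sees the coefficients
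$$\hat w_{uv}=\frac1k\sum_s\hat y^s_u\hat y^s_v.$$
Let $\mathcal M_k$ be the set of these vectors. It is closed under positive scaling, and $\mathcal M_k\subseteq\mathcal M_{k+1}$. Unequal scenario weights would give the same set. The end-to-end learner picks the forecast whose decision has least true loss.

**Definition 1.** Let $\operatorname{gap}_k(G)$ be the supremum, over instances on $G$, of the ratio of the $k$-scenario end-to-end loss to $\min_z\mathcal L(z)$. Put
$$k_{\rm fin}(G)=\min\{k:\operatorname{gap}_k(G)<\infty\},\qquad k_{\rm opt}(G)=\min\{k:\operatorname{gap}_k(G)=1\}.$$

The learner only has to induce a good decision. Even so, a short menu of decisions can force it to approximate every moment.

**Lemma 3.1.** *Fix a distribution with moment vector $w$, and fix $R>1$. There is an instance with this distribution and $d+1$ decisions on which the ratio is $R$, unless some $\hat w\in\mathcal M_k$ satisfies $w_e\le\hat w_e<dR\,w_e$ for all $e$.*

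For $h\in\mathbb R^V$ and $e=uv$, write $h(e)=h_u+h_v$. Call $F\subseteq E$ *independent* if the linear forms $h\mapsto h(e)$, $e\in F$, are linearly independent. Call it a *simplex face* if, in addition, some $h$ is zero on $F$ and negative on $E\setminus F$.

**Lemma 3.2** (Montúfar). *If $k$ simplex faces cover $E$, then every $w\in\mathbb R_{>0}^E$ is produced exactly by $k$ strictly positive scenarios. Hence $k_{\rm opt}(G)\le k$.*

Our first theorem is a converse.

**Theorem 3.3.** *Every pattern satisfies $k_{\rm fin}(G)\le k_{\rm opt}(G)\le k_{\rm fin}(G)^2$. Moreover, $\operatorname{gap}_1(G)=1$ if every component of $G$ is a tree or has exactly one cycle and that cycle is odd. Otherwise $\operatorname{gap}_1(G)=\infty$.*

The proof uses the finite ratio twice. Generic moments split $E$ into $k$ independent sets, and moments concentrated on one such set split it into $k$ simplex faces.

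When the targets have bounded range, the worst case for one forecast can be computed exactly. A method that never looks at the task attains it.

**Proposition 3.4.** *Suppose all targets lie in $[1,\kappa]$. The forecast $\hat y_v=(\mathbb E y_v^2)^{1/2}$ has ratio at most $(\kappa+\kappa^{-1})/2$ on every instance. If $G$ contains a 4-cycle, the best single forecast has exactly this ratio on some instance.*

For larger $k$ we use two combinatorial notions.

- A *list* is a sequence of distinct, pairwise nonadjacent vertices. It *covers* an edge $ab$ if $a$ is the first neighbor of $b$ in the list, or vice versa.
- Color each edge red or blue, with at least one red edge. Nonnegative scenarios *separate* the coloring if every blue product is below $1$ in every scenario, and every red product is at least $1$ in some scenario.

**Lemma 3.5.** *(i) If $k$ lists cover $E$, then $k_{\rm opt}(G)\le k$.*

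*(ii) Suppose some coloring cannot be separated by $k$ scenarios. Then for every $\kappa>kd^2$ there is an instance with targets in $\{1,\kappa\}$ and ratio $\kappa/(kd^2)$. In particular, $k_{\rm fin}(G)>k$.*

All remaining lower bounds use part (ii). Their ratios thus grow linearly in $\kappa$, the fastest rate that Proposition 3.4 allows.

**Theorem 3.6.** *The maxima of $k_{\rm fin}$ and of $k_{\rm opt}$ are both*

*(i) $\Theta(\Delta\log\Delta)$ over patterns of maximum degree at most $\Delta$;*

*(ii) $\Theta(\sqrt{d\log d})$ over patterns with $d$ edges.*

*The lower bounds hold for bipartite patterns.*

Bipartite patterns are those in which every coefficient is, say, a demand times a travel time.

A sparse pattern may still contain a few heavily shared targets. Define the *density* of $G$ as the maximum of $|E(G[U])|/|U|$ over nonempty $U\subseteq V$.

**Theorem 3.7.** *The maxima of $k_{\rm fin}$ and of $k_{\rm opt}$ are both*

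*(i) $\Theta(\log\log(1/\varepsilon))$, as $\varepsilon\to0$, over patterns of density at most $3-\varepsilon$;*

*(ii) $\Theta(\log\log n)$ over patterns with $n$ targets and density at most $\rho$, for each fixed $\rho\ge3$.*

*The lower bounds hold for bipartite patterns.*

The number three has a simple source. An order and its reverse place either member of a pair first, whereas no bounded family of orders does this for all triples.

The logarithms in these theorems come from nonnegativity. The *degeneracy* $r$ of $G$ is the least number such that, in some vertex order, every vertex has at most $r$ earlier neighbors. It is at most $\Delta$, at most $\sqrt{2d}$, and at most twice the density. The next statement adapts a standard completion argument (see Bernstein et al. 2020).

**Proposition 3.8.** *If forecasts may be negative, $r$ scenarios suffice for optimality on every instance.*

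## 4 Random Sharing Patterns

Theorem 3.3 leaves room for a range of $k$ in which the ratio is finite but exceeds one. On a random pattern this range is negligible. Let $G(n,p)$ be the graph containing each edge independently with probability $p$. We write *whp* for "with probability tending to one".

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is a $K$ with the following property. Let $(\ln n)^K\le D\le n/(K\ln n)$, let $G\sim G(n,D/n)$, and put*
$$k^*=\frac{3}{\pi^2}D\ln D.$$
*Then whp*
$$(1-\varepsilon)k^*\le k_{\rm fin}(G)\le k_{\rm opt}(G)\le(1+\varepsilon)k^*.$$
*Also, whp the bipartite double cover of $G$ has $k_{\rm fin}\ge(1-\varepsilon)k^*/2$.*

The double cover has vertex set $V\times\{1,2\}$ and an edge $(u,1)(v,2)$ whenever $uv\in E$.

Here is the intuition for the constant. If $a$ has $i$ predecessors in a list, they block an edge $ab$ with probability about $1-e^{-pi}$, where $p=D/n$. Put
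$$g(x)=-\ln(1-e^{-x}),\qquad g(0)=\infty,\qquad \zeta=\int_0^\infty g(x)\,dx=\frac{\pi^2}{6}.$$
With $k$ evenly spread lists, an edge is blocked at both ends with probability about $e^{-2\zeta k/D}$. This falls to $1/D$ at $k=k^*$. The proof shows that optimizing the lists cannot beat this value, and that the edges left over are cheap to cover.

## 5 Shared Targets in Applications

In the facility location example of Cameron et al., a demand is multiplied by many travel times, but each travel time is used once. The pattern is a union of stars, so one forecast is optimal by Theorem 3.3. Suppose instead that travel times are predicted per road segment and summed along routes. Two customers whose candidate routes share two segments now create a 4-cycle, and the guarantee no longer holds for all objectives on the pattern.

These are worst-case statements. A particular objective or distribution may be much easier, and Lemma 3.5(ii) requires a large range $\kappa$. The results also concern predictors that output targets. A predictor that can pass the $d$ expected products directly to the solver loses nothing.

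When the solver must receive targets, negative forecasts can be useful even though they have no physical meaning. For the patterns in the lower bound of Theorem 3.7, three signed scenarios are always optimal. No fixed number of nonnegative scenarios guarantees a finite ratio on all of them.

## 6 Conclusions

The optimality of end-to-end learning for product coefficients depends on how the targets are shared. We determined the number of scenarios needed to restore it, up to constant factors in the worst case and asymptotically on random patterns. In each case, settling for a finite ratio saves at most a constant factor. We do not know whether $k_{\rm opt}(G)=O(k_{\rm fin}(G))$ holds for every individual pattern.

## Appendix

We use the Chernoff and Hoeffding bounds, the symmetric local lemma, and Harris's inequality that increasing events in a product space are positively correlated. We also use the following two results.

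**Finner's inequality.** Let $\phi_j\ge0$ be functions of independent random variables, with each variable read by at most $m$ of the functions. Then $\mathbb E\prod_j\phi_j\le\prod_j(\mathbb E\phi_j^m)^{1/m}$.

**Spencer's theorem.** For fixed $r$, an $N$-element set has $O_r(\log\log N)$ linear orders with the following property. Every member of every subset of size at most $r$ comes first in that subset in some order.

### Proof of Lemma 3.1

Take $C=0$. Decision $z_0$ has $f_e(z_0)=1/(dw_e)$ for all $e$. For each edge $e$, decision $z_e$ has $f_e(z_e)=R/w_e$ and all other entries zero. The true losses are $1$ and $R$ respectively.

The ratio is therefore $R$ unless some forecast makes $z_0$ the unique minimizer, that is,
$$\frac1d\sum_e\frac{\hat w_e}{w_e}<R\min_e\frac{\hat w_e}{w_e}.$$
The minimum is then positive. Rescale it to $1$. Every $\hat w_e/w_e$ now lies in $[1,dR)$. ∎

### Proof of Lemma 3.2

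A subset $F'$ of a simplex face $F$ is a simplex face. Indeed, independence gives an $h'$ that is $0$ on $F'$ and $-1$ on $F\setminus F'$, and we can add a large multiple of the witness for $F$. So assume that $F_1,\dots,F_k$ partition $E$, with witnesses $h^1,\dots,h^k$.

By independence there are linear maps $A_s:\mathbb R^E\to\mathbb R^V$ with $(A_sx)(e)=x_e$ for $e\in F_s$. For $\omega$ in the box $\prod_e[w_e/2,w_e]$, define coordinatewise
$$\hat y^s=\sqrt k\,\exp(A_s\ln\omega+Mh^s).$$
Then $\hat w=\omega+\operatorname{err}(\omega)$, where $\operatorname{err}$ is continuous, nonnegative, and tends to zero uniformly as $M\to\infty$. For large $M$, the map $\omega\mapsto w-\operatorname{err}(\omega)$ sends the box into itself. At a Brouwer fixed point, $\hat w=w$. ∎

A single edge $uv$ is a simplex face: set $h_u=h_v=0$ and all other entries to $-1$. Hence every positive vector is the moment vector of an admissible distribution.

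### Proof of Theorem 3.3

The first inequality is immediate. Suppose $\operatorname{gap}_k(G)<R<\infty$. We claim that for every $\alpha\in\mathbb R^E$ there are $h^1,\dots,h^k$ with
$$\max_s h^s(e)=\alpha_e\quad\text{for all }e. \tag{2}$$

Apply Lemma 3.1 to $w_e=\exp(M\alpha_e)$. Slightly increasing any zero entries of the forecast preserves both inequalities of that lemma. Put $h^s=(\ln\hat y^s)/M$. Then $h^s(e)\le\alpha_e+\ln(kdR)/M$ for all $s$ and $e$, and the sets $F_s=\{e:h^s(e)\ge\alpha_e\}$ cover $E$.

Along some sequence $M\to\infty$ these sets are constant. So for each $s$ the system
$$h(e)\le\alpha_e+\delta\quad(e\in E),\qquad h(e)\ge\alpha_e\quad(e\in F_s)$$
is feasible for every $\delta>0$. The feasible values of $\delta$ form a projection of a polyhedron, which is closed. Thus $\delta=0$ is feasible, proving (2).

First apply (2) with the $\alpha_e$ linearly independent over $\mathbb Q$. Each set $I_s=\{e:h^s(e)=\alpha_e\}$ is independent. Otherwise its forms would satisfy a rational linear relation, and evaluating at $h^s$ would give one among the $\alpha_e$. So $E$ is a union of $k$ independent sets.

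Next, for each $I_s$, apply (2) with $\alpha=0$ on $I_s$ and $\alpha=-1$ elsewhere. The resulting $k$ vectors are nonpositive on $E$. Their zero sets lie in $I_s$ and cover it, so they are simplex faces. Altogether $k^2$ simplex faces cover $E$, and Lemma 3.2 applies.

For $k=1$, we have shown that a finite gap makes $E$ independent. Conversely, an independent $E$ is a simplex face with witness $h=0$. On a connected component, the solutions of $h(e)=0$ for all $e$ form a line if the component is bipartite, and only $h=0$ otherwise. Comparing the rank with the number of edges gives the stated criterion. ∎

### Proof of Proposition 3.4

Since $y_u/y_v\in[\kappa^{-1},\kappa]$, we have $y_u^2+y_v^2\le(\kappa+\kappa^{-1})y_uy_v$. Cauchy–Schwarz and AM–GM give
$$w_{uv}\le\hat y_u\hat y_v\le\tfrac12\mathbb E[y_u^2+y_v^2]\le\tfrac12(\kappa+\kappa^{-1})w_{uv}.$$
Every decision's proxy loss thus lies between its true loss and $(\kappa+\kappa^{-1})/2$ times that loss. This proves the upper bound. For the lower bound, place example (1) on the 4-cycle and set all other $f_e$ to zero. ∎

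### Proof of Lemma 3.5

(i) Take a list $v_1,\dots,v_t$. Each covered edge has an endpoint outside the list that lies on no other covered edge. The covered edges are therefore independent.

Set $h_{v_i}=t+1-i$. For an unlisted vertex $b$ with first neighbor $v_i$, set $h_b=-h_{v_i}$. Set all remaining entries to $-1$. Then $h$ is zero on the covered edges and negative on all others, so Lemma 3.2 applies.

(ii) Choose a red edge uniformly at random. Give its endpoints the value $\kappa$ and all other targets the value $1$. Red moments are at least $\kappa^2/d$, and blue moments are at most $\kappa$.

Apply Lemma 3.1 with $R=\kappa/(kd^2)$. If the ratio is not $R$, we obtain a forecast in which each red product is at least $\kappa^2/d$ in some scenario. Each blue product is always at most $k\hat w_e<kdR\kappa=\kappa^2/d$. After rescaling, this forecast separates the coloring, a contradiction. ∎

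### Proof of Theorem 3.6

We first give a construction that is also used for Theorem 4.1.

**Lemma A.1.** *Order $V$, let $X$ be an initial segment, and suppose every vertex has at most $r\ge1$ earlier neighbors in $X$. There is a random list that covers each edge meeting $X$ with probability at least $1/(2er)$.*

*Proof.* Mark each vertex of $X$ independently with probability $1/(2r)$. List, in order, the marked vertices that have no marked earlier neighbor.

Let $ab$ meet $X$, with $a$ earlier than $b$. Let $A_{ab}$ be the event that $a$ is marked and no other earlier neighbor of $a$ or of $b$ is marked. On this event $a$ is listed and is the first neighbor of $b$ in the list. Finally,
$$\Pr(A_{ab})\ge\frac1{2r}\Big(1-\frac1{2r}\Big)^{2r-1}\ge\frac1{2er}.\qquad∎$$

*Upper bounds.* Take $X=V$ and $r=\Delta$, and run $k=\lceil2e\Delta\ln(2e\Delta^3)\rceil$ independent trials. The event that $A_{ab}$ fails in every trial has probability at most $1/(2e\Delta^3)$. It reads only marks in $N(a)\cup N(b)$, so it shares marks with at most $2\Delta^3$ such events, itself included. The local lemma gives a cover by $k$ lists, proving (i).

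For (ii), give each vertex of degree above $\sqrt{d/\ln d}$ its own one-element list. There are at most $2\sqrt{d\ln d}$ such vertices. Apply the preceding construction to the subgraph induced by the other vertices. Its lists still cover the same edges in $G$.

*Lower bounds.* Use the double covers in Theorem 4.1, proved below, with $\varepsilon=1/2$. For (i), take $n=\Delta^2$ and $D=\Delta/2$. The maximum degree is at most $\Delta$ whp.

For (ii), take $D=n/(K\ln n)$. Whp there are $\Theta(n^2/\ln n)$ edges and $k_{\rm fin}=\Omega(n)$. Choose $n=\Theta(\sqrt{d\log d})$ so that there are at most $d$ edges. Pad with disjoint edges, on which we set $f_e=0$. ∎

### Proof of Theorem 3.7

*Upper bounds.* Order $V$ so that each vertex $b$ has a set $P(b)$ of at most $r$ earlier neighbors, which we call its parents. We may take $r=5$ in (i) and $r=\lfloor2\rho\rfloor$ in (ii). Call a family of linear orders of $V$ *suitable* if every member of every $P(b)$ comes first in $P(b)$ in some order.

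A suitable family of size $q$ gives a cover by $(r^2+r+1)q$ lists, as follows. Greedily partition $V$ into $r^2+r+1$ classes so that no vertex shares a class with a parent or grandparent. List each class in each of the $q$ orders. If $a\in P(b)$, the class of $a$ contains neither $b$ nor a child of $b$. So this class, in an order that puts $a$ first in $P(b)$, covers $ab$.

Spencer's theorem applied to $V$ now proves the upper bound in (ii).

For (i), let $U\subseteq V$ be nonempty, and suppose that $m$ vertices $b$ have $|P(b)\cap U|\ge3$. The density bound gives $3m\le(3-\varepsilon)(|U|+m)$, so $m\le3|U|/\varepsilon$. Hence some vertex of $U$ lies in at most $15/\varepsilon$ of these parent sets.

Starting from $U=V$, repeatedly remove such a vertex. Then label the vertices in reverse order of removal. When labeling $v$, avoid the labels already present in each parent set that contains $v$ and at least two labeled vertices. At most $60/\varepsilon+1$ labels are needed, and no label occurs more than twice in any parent set.

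Order the labels using Spencer's theorem. Refine each of these orders in two ways: break ties within a label by a fixed order of $V$, and by its reverse. The result is a suitable family of size $O(\log\log(1/\varepsilon))$.

*Lower bounds.* Take $m$ vertices, called roads. For each road $u$ and each pair $\{v,v'\}$ of other roads, add a customer with a red edge to $u$ and blue edges to $v$ and $v'$. Separation requires a scenario with $\hat y_u>\max(\hat y_v,\hat y_{v'})$.

By the Erdős–Szekeres theorem, any sequence of length $q^2$ has a weakly monotone subsequence of length $q$. If $m\ge3^{2^k}$, then $k$ applications give three roads whose values are monotone in all $k$ scenarios. The middle road never exceeds both others. Lemma 3.5(ii) gives $k_{\rm fin}=\Omega(\log\log m)$.

The pattern has at most $m^3$ vertices and density below $3$. This proves (ii), after padding with isolated vertices.

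For (i), take $m=\lfloor\varepsilon^{-1/2}\rfloor$. Consider any $m'$ roads and $c$ customers, of which $c_3$ have all three of their roads among the $m'$. Then $c_3\le m'm^2\le m'/\varepsilon$. The number of edges spanned is at most
$$2c+(1-\varepsilon)c_3+\varepsilon c_3\le(3-\varepsilon)c+m'\le(3-\varepsilon)(c+m').\qquad∎$$

### Proof of Proposition 3.8

Choose vectors $x_v\in\mathbb R^r$ in degeneracy order, keeping every set of at most $r$ of them linearly independent. At $v$, the equations $\langle x_u,x_v\rangle=rw_{uv}$ for the earlier neighbors $u$ have a solution. An arbitrarily small perturbation of that solution maintains the independence condition.

The coordinates of these vectors form $r$ signed scenarios with $\hat w$ arbitrarily close to $w$. The decision set is finite, so once $\hat w$ is close enough, every proxy minimizer is optimal. ∎

### Proof of Theorem 4.1: lower bound

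Implicit constants may depend on $\varepsilon$. Put $p=D/n$ and $\eta=\varepsilon/4$, and take $K\ge32/\varepsilon$.

Write $G=B\cup B'$ with independent $B\sim G(n,p_1)$ and $B'\sim G(n,p_2)$, where $p_2=\eta p$ and $(1-p_1)(1-p_2)=1-p$. Then $(1-\eta)p\le p_1\le p$. Color $B$ blue and $B'\setminus B$ red.

**Step 1: from scenarios to short sequences.** Let $s=\lceil3\ln n/p_1\rceil$ and $t=2s$. Since $n^{2s}e^{-p_1s^2}\to0$, whp a blue edge joins any two disjoint $s$-sets. The same then holds for any two $t$-sets, even if they overlap or coincide.

Say that a sequence of $t$ distinct vertices *catches* a pair if one member $a$ occurs in the sequence and the other member has no blue neighbor before $a$.

Take a scenario with all blue products below $1$, and form the sequence of its $t$ largest vertices in nonincreasing order of value. This sequence catches every edge $ab$ with $\hat y_a\hat y_b\ge1$. Indeed, if neither endpoint occurred in it, all products inside it would be at least $1$, although it spans a blue edge. If $a$ occurs, every predecessor $a'$ has $\hat y_{a'}\hat y_b\ge1$, so $a'b$ is not blue.

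On the double cover, lift the coloring and take one sequence from each side. Since a blue edge joins the two sequences, the same argument shows that one of them catches $ab$ whenever $\hat y_{(a,1)}\hat y_{(b,2)}\ge1$.

By Lemma 3.5(ii), both lower bounds follow once we show that whp no $\ell=\lfloor(1-\varepsilon)k^*\rfloor$ sequences catch all red edges. We have $\ell\le n/K$ and $\ell t=O(n\ln^2n)$. There are thus $\exp(O(n\ln^3n))$ choices of sequences. Fix one choice.

**Step 2: many pairs are hard to catch.** Call a vertex *heavy* if it occurs in more than $\ln^3n$ sequences. There are $o(n)$ heavy vertices. Delete them from all sequences.

For a non-heavy vertex $a$, let $W_a$ be the sum of $g(p_1i)$ over the shortened sequences containing $a$, where $i$ is its number of predecessors. At most $\ell$ vertices have $W_a=\infty$. Since $g$ is decreasing, the finite values of $W_a$ sum to at most
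$$\ell\sum_{i\ge1}g(p_1i)\le\frac{\ell\zeta}{p_1}\le\frac{1-\varepsilon}{1-\eta}\cdot\frac{n\ln D}2.$$

Call a non-heavy vertex *light* if $W_a\le(1-\eta)(\ln D)/2$. The number of finite values above this threshold is at most $n(1-\varepsilon)/(1-\eta)^2\le(1-\varepsilon/2)n$. So at least $\varepsilon n/4$ vertices are light when $n$ is large.

Each light vertex shares a sequence with at most $t\ln^3n=o(n)$ others. The set $Q$ of pairs of light vertices that share no sequence therefore has size $\Omega(n^2)$.

For $ab\in Q$, let $U_{ab}$ be the indicator that all of the following hold:

- $ab$ is not blue;
- $b$ has a blue neighbor before $a$ in every shortened sequence containing $a$;
- $a$ has a blue neighbor before $b$ in every shortened sequence containing $b$.

If $U_{ab}=1$, no original sequence catches $ab$. The last two conditions are intersections of increasing events that do not read the pair $ab$. Harris's inequality gives
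$$\mathbb EU_{ab}\ge(1-p_1)e^{-W_a-W_b}\ge q:=\tfrac12D^{\eta-1}.$$

**Step 3: the union bound.** The blue status of a pair $xy$ is read by $U_{ab}$ only in two cases. Either $ab=xy$, or one of $x,y$ is an endpoint of $ab$ and the other precedes the remaining endpoint in a shortened sequence. So each pair is read by at most $m=\lceil2t\ln^3n\rceil$ indicators. Note that $m=O(n\ln^4n/D)$, and $p_2m\ge1$ for large $n$.

If all red edges are caught, then $B'$ avoids every pair with $U_{ab}=1$. By Finner's inequality, this has probability
$$\mathbb E\prod_{ab\in Q}(1-p_2U_{ab})\le\prod_{ab\in Q}\big(\mathbb E(1-p_2U_{ab})^m\big)^{1/m}\le(1-q/2)^{|Q|/m}\le\exp\big(-\Omega(nD^\eta/\ln^4n)\big).$$
Since $D^\eta\ge\ln^8n$, the sum over all choices of sequences tends to zero. ∎

### Proof of Theorem 4.1: upper bound

We construct a cover by lists. Put $\eta=\varepsilon/8$, and fix $c\ge8$ with $\int_0^c\min(g(x),c)\,dx\ge(1-\eta)\zeta$. With $p=D/n$, define
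$$p'=-\ln(1-p),\quad t=\Big\lceil\frac c{p'}\Big\rceil,\quad m=\lceil2e^ct\rceil,\quad\lambda=\Big\lceil\frac{c\ln D}{2(1-2\eta)\zeta}\Big\rceil,\quad N=\Big\lceil\frac D{\ln^5n}\Big\rceil.$$
We take $K$ large in terms of $\varepsilon$. In particular, $p'\sim p$ and $t\ge8\ln n$.

**Step 1: balanced lists.** In each of $\lambda$ rounds, assign the vertices independently and uniformly to $N$ blocks. In each block, repeat the following extraction while at least $m$ vertices remain. Scan $m$ of them, accepting a vertex if it has no neighbor among those already accepted in this extraction. Stop after $t$ acceptances, remove the accepted vertices, and order them uniformly at random to form a list. If fewer than $t$ are accepted, abandon the block.

Every examined pair has an accepted endpoint. So within a round, the pairs among the remaining vertices are unexamined when an extraction begins. Given the history of that round, each scanned vertex is accepted with probability at least $(1-p)^{t-1}\ge e^{-c}$. By Chernoff's bound, an extraction fails with probability at most $e^{-t/4}\le n^{-2}$.

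Whp none of the at most $\lambda n$ extractions fails. In that case only $\lambda Nm=O(n/\ln^4n)$ vertices are left unlisted in some round. The number of lists is at most
$$\frac{\lambda n}t\le\frac{(1+o(1))k^*}{1-2\eta}\le(1+\varepsilon/2)k^*.$$

For a vertex $a$ listed in every round, let $i_j(a)$ be its number of predecessors in round $j$. Put $W_a=\sum_jg(p'i_j(a))$, and call $a$ *good* if $W_a\ge\frac12\ln D$.

Given the unordered lists, the $i_j(a)$ are independent over $j$ and uniform on $\{0,\dots,t-1\}$. Since $g$ is decreasing,
$$\mathbb E\min\big(g(p'i_j(a)),c\big)\ge\frac{(1-\eta)\zeta}{c+p'},\qquad\text{whereas}\qquad\frac{\ln D}{2\lambda}\le\frac{(1-2\eta)\zeta}c.$$
By Hoeffding's inequality, $a$ fails to be good with probability at most $D^{-\gamma}$, for some $\gamma=\gamma(\varepsilon)>0$. Take $K\ge4/\gamma$. By Markov's inequality, whp all but $n/\ln^3n$ vertices of $G$ are good.

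**Step 2: few edges between good vertices remain.** Let $H$ be the set of pairs that share a block in some round. Let $H_2$ be the set of pairs that do so in at least two rounds. Both sets are independent of $G$.

Call an edge $ab$ of $G$ *exceptional* if, for some naming of its endpoints, one of the following holds:

- $ab\in H$;
- $b$ has a neighbor $a'\ne a$ with $aa'\in H$ and $a'b\in H$;
- $b$ has a neighbor $a'\ne a$ with $aa'\in H_2$.

The expected number of exceptional edges is
$$O\big(n^2p\,\lambda/N+n^3p^2(\lambda/N)^2\big)=O(n\ln^{12}n).$$

Now condition on the blocks, on $G\cap H$, and on the list orders. This determines the lists and the good vertices. Pairs outside $H$ remain independent edges with probability $p$.

Fix good vertices $a,b$ with $ab\notin H$. Let $S_j(a)$ be the set of round-$j$ predecessors $a'$ of $a$ with $aa'\notin H_2$ and $a'b\notin H$. Define $S_j(b)$ symmetrically. The sets $S_j(a)$ are disjoint over $j$, and so are the sets $S_j(b)$.

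Suppose $ab$ is an uncovered edge that is not exceptional. Then for every $j$, the vertex $b$ has a neighbor in $S_j(a)$, and $a$ has a neighbor in $S_j(b)$. These $2\lambda$ events and the event $ab\in G$ read disjoint sets of pairs outside $H$. Their joint probability is therefore at most
$$p\prod_j\big(1-(1-p)^{i_j(a)}\big)\big(1-(1-p)^{i_j(b)}\big)=pe^{-W_a-W_b}\le\frac pD=\frac1n.$$
The expected number of such edges is at most $n$. By Markov's inequality, whp at most $n\ln^{13}n$ edges between good vertices are uncovered.

**Step 3: covering the rest.** Whp $G$ has maximum degree at most $r=\lceil2D\rceil$. Draw $\lceil32er\ln\ln n\rceil$ independent lists from Lemma A.1 with $X=V$. Each edge stays uncovered with probability at most $(\ln n)^{-16}$. So some choice of these lists leaves at most $n/\ln^3n$ uncovered edges between good vertices. This costs $O(D\ln\ln n)=O(k^*/K)$ lists, with an absolute constant.

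Every edge that is still uncovered now meets a set $X_0$ of size at most $n/\ln^2n$. We may assume that $X_0$ is nonempty.

Put $r'=\lceil20D/\ln^2n\rceil$, so that $r'\ge20\ln n$. A fixed set of size $u$, where $1\le u\le2n/\ln^2n$, spans at least $r'u/2$ edges with probability at most
$$(eup/r')^{r'u/2}\le e^{-r'u/2}\le n^{-10u}.$$
By a union bound, whp every such set spans fewer than $r'u/2$ edges.

Grow $X_0$ by repeatedly adding a vertex with at least $r'$ neighbors in the current set. After $|X_0|$ additions we would have $2|X_0|$ vertices spanning at least $r'|X_0|$ edges, which is impossible. So the process stops at a set $X$ with $|X|<2|X_0|$.

Every nonempty subset of $X$ induces average degree below $r'$. We can thus order $X$ so that each vertex has fewer than $r'$ earlier neighbors. Place the other vertices after $X$. Each of them has fewer than $r'$ neighbors in $X$. By Lemma A.1 and a union bound, some $\lceil4er'\ln n\rceil=O(D/\ln n)$ lists cover every edge meeting $X$.

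For large $K$, the total is at most $(1+\varepsilon)k^*$ lists. Lemma 3.5(i) completes the proof. ∎
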